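\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{de}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\as}{\mathcal{A}}
\newcommand{\QED}{\hfill$\Box$}
\DeclareMathOperator{\rank}{rank}

\title{A Direct Proof of the Iwamoto--Yamamoto Theorem\\
on Strong Ramp Secret Sharing Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a secret made of $L$ independent uniform symbols of a field
with $q$ elements. A ramp secret sharing (SS) scheme is strong if shares
that carry $\ell$ symbols of information about the secret are
independent of any $L-\ell$ of its components. Iwamoto and Yamamoto
proved that, for large enough $q$, every monotone access structure has a
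strong scheme. Their proof, like later ones, starts from a scheme that
need not be strong and then transforms it. In this paper, a strong
scheme is obtained in one step, by splitting the secret into a sum of
random Reed--Solomon codewords. The proof needs no auxiliary SS scheme,
no matrix and no determinant. It works for $q\ge L$, and no smaller
field serves all monotone access structures. The two elementary facts
behind it also give the rest of their result: the exact rank condition
for converting a partially decryptable scheme into a strong one at the
same coding rates, and, for $q\ge 2L$, one matrix that converts all such
schemes.
\end{abstract}

\section{Introduction}

In a secret sharing (SS) scheme \cite{Bl,Sh}, a dealer gives one share
to each of $n$ participants so that some groups can recover a secret and
the other groups learn nothing. Ramp SS schemes \cite{BM,Ya} permit
shorter shares by allowing intermediate groups, which learn a prescribed
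fraction of the secret. Such a fraction might consist of entire
components of the secret. To exclude this, Yamamoto \cite{Ya} defined
\emph{strong} ramp SS schemes and constructed them for threshold access
structures.

General access structures were settled by Iwamoto and Yamamoto
\cite{IY}. Their starting point is a \emph{partially decryptable} (PD)
scheme, in which each group recovers some components of the secret and
learns nothing about the others. For a secret of $L$ independent uniform
symbols of a field with $q$ elements, their main result has three
parts.\footnote{These are Theorem 9, the discussion after its proof, and
Theorem 11 in the arXiv version of \cite{IY}. That paper assumes a
sufficiently large field; its matrix exists exactly when $q\ge 2L$.}
\begin{itemize}
\item[(a)] Multiplying the secret by a non-singular matrix $T$ makes a
PD scheme strong if and only if certain submatrices of $T^{-1}$ are
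non-singular. The coding rates do not change.
\item[(b)] If $q\ge 2L$, one matrix $T$ works for all PD schemes.
\item[(c)] If $q\ge 2L$, an access structure has a strong scheme if and
only if it is monotone.
\end{itemize}
They reach (c) in four steps. They take the perfect schemes of Ito,
Saito and Nishizeki \cite{ISN}, stack $L$ of them into a PD scheme
following Kurosawa et al.\ \cite{KOSOT}, prove (a), and deduce (b) from
Cauchy's determinant formula. Later, Eriguchi and Kunihiro \cite{EK}
showed that every linear ramp scheme over a sufficiently large field can
be made strong, and Eriguchi, Kunihiro and Nuida \cite{EKN} obtained
constructive transformations from secure network coding. These results
cover schemes that are not PD, which we do not attempt. As proofs of
existence, however, they still need an initial scheme and a
transformation.

We prove (c) without either. The dealer writes the secret as a sum with
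one term for each group, and withholds each term from the members of its
group. This pattern of distribution is the replicated sharing of
\cite{ISN}. Our step is to draw each term from a Reed--Solomon code
whose dimension is the number of symbols that the group must not learn.
A group then lacks its own term and those of the groups containing it,
and its own term absorbs all the others. We have not found this
construction in the literature, although its ingredients are classical.
Reed--Solomon codes were brought into secret sharing by McEliece and
Sarwate \cite{MS}, and replicated shares are combined with polynomials,
for a different purpose, in \cite{CDI}.

Section 2 gives the definitions and the two facts that we use, an
entropy identity and the bound on the number of roots of a polynomial.
In Section 3, we prove (c) under the weaker assumption $q\ge L$, and
then derive (a) and (b) from the same two facts. The arguments for (a)
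and (b) are short forms of known ones (see Remark \ref{credit.rem}); the
new idea lies in the proof of (c). As a supplement, we show that the
assumption $q\ge L$ cannot be weakened. No proof below relies on a cited
result.

\section{Background and Preliminaries}

Let $\F$ be a field with $q$ elements, and write $[m]=\{1,\ldots,m\}$.
The secret is a row vector $S=(S_1,\ldots,S_L)$, uniformly distributed
on $\F^L$. An encoder $\phi(S,R)$, whose random input $R$ is independent
of $S$, outputs finite-valued shares $V_1,\ldots,V_n$. For
$A\subseteq[n]$ and $J\subseteq[L]$, put $V_A=(V_i)_{i\in A}$ and
$S_J=(S_j)_{j\in J}$. Entropies are taken to the base $q$, so that
$H(S_J)=|J|$. The \emph{coding rate} of the $i$-th share is $H(V_i)/L$.

An \emph{access structure} $\Gamma_L=\{\as_0,\ldots,\as_L\}$ assigns
every $A\subseteq[n]$ to exactly one family $\as_\ell$. As usual,
$\emptyset\in\as_0$, because an empty set of shares carries no
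information. We describe $\Gamma_L$ by the function
\[
d(A)=L-\ell\qquad\text{for }A\in\as_\ell .
\]
We call $\Gamma_L$ \emph{monotone} if $A\subseteq B$ implies
$d(B)\le d(A)$. Equivalently, each family
$\as_\ell\cup\cdots\cup\as_L$ is closed under taking supersets, which is
the form used in \cite{IY,KOSOT}.

\begin{de}[\cite{IY,Ya}]
An encoder is a \emph{ramp SS scheme} for $\Gamma_L$ if, for every
$A\subseteq[n]$,
\begin{equation}\label{ramp.eq}
H(S\mid V_A)=d(A).
\end{equation}
The scheme is \emph{strong} if every $A$ also satisfies
\begin{equation}\label{strong.eq}
H(S_J\mid V_A)=d(A)\qquad\text{for all }J\subseteq[L]\text{ with }|J|=d(A),
\end{equation}
that is, if any $d(A)$ components of $S$ are jointly independent of
$V_A$. \QED
\end{de}

\begin{de}[\cite{IY}]\label{pd.def}
A ramp SS scheme is \emph{partially decryptable} (PD) if, for every $A$,
there is a partition $[L]=I(A)\cup K(A)$ with $|K(A)|=d(A)$ such that
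$S_{I(A)}$ is a function of $V_A$ and $S_{K(A)}$ is independent of
$V_A$. \QED
\end{de}

A PD encoder need not be linear. Every SS scheme for the plural secrets
$S_1,\ldots,S_L$, in the sense of \cite[Definition 5]{IY}, is a PD
scheme.

Our first tool is the usual computation of equivocation in coset coding,
which goes back at least to Ozarow and Wyner \cite{OW}. For a subspace
$C\subseteq\F^L$, let $C|_J$ be its projection onto the coordinates in
$J$.

\begin{lem}\label{coset.lem}
Let $X=Z+N$ be a random vector in $\F^L$, where $Z$ is a function of
$V_A$, and $N$ is independent of $V_A$ and uniform on a subspace $C$.
Then $H(X_J\mid V_A)=\dim C|_J$ for every $J\subseteq[L]$. \QED
\end{lem}

\noindent
\emph{Proof of Lemma \ref{coset.lem}:}
We have $H(X_J\mid V_A)=H(N_J\mid V_A)=H(N_J)$, and $N_J$ is uniform on
$C|_J$ because the projection is linear. \QED

\medskip
Our second tool is that a polynomial of degree less than $m$ with $m$
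distinct roots is zero. Suppose that $q\ge L$, and fix distinct
$\alpha_1,\ldots,\alpha_L\in\F$. The Reed--Solomon codes
\[
C_m=\{(f(\alpha_1),\ldots,f(\alpha_L)) : f\in\F[x],\ \deg f<m\},
\qquad 0\le m\le L,
\]
then satisfy
\begin{equation}\label{rs.eq}
\dim C_m|_J=m\qquad\text{whenever }|J|\ge m,
\end{equation}
since the map $f\mapsto(f(\alpha_j))_{j\in J}$ is injective on
polynomials of degree less than $m$. They form a chain
$\{0\}=C_0\subset C_1\subset\cdots\subset C_L=\F^L$.

\section{Direct Construction and Conversion of Strong Ramp SS Schemes}

Let $q\ge L$, and let $\Gamma_L$ be given. For each nonempty
$B\subseteq[n]$, the dealer draws a vector $R_B$ uniformly from
$C_{d(B)}$, independently of the other draws and of $S$. The remaining
vector $R_\emptyset$ and the shares are defined by
\begin{equation}\label{scheme.eq}
S=\sum_{B\subseteq[n]}R_B,\qquad V_i=(R_B : i\notin B).
\end{equation}

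\begin{thm}\label{exist.thm}
Let $q\ge L$. Then $\Gamma_L$ has a strong ramp SS scheme if and only if
it is monotone, and in that case (\ref{scheme.eq}) is such a scheme.
\QED
\end{thm}

\noindent
\emph{Proof of Theorem \ref{exist.thm}:}
Monotonicity is necessary by (\ref{ramp.eq}), since conditioning on more
shares cannot increase entropy.

Conversely, let $\Gamma_L$ be monotone. Because $S$ is uniform,
$R_\emptyset$ is uniform on $\F^L=C_{d(\emptyset)}$ whatever the other
draws are. Thus all the $R_B$ are independent, each uniform on
$C_{d(B)}$. A set $A$ holds $R_B$ exactly when $A\not\subseteq B$, so in
\[
S=\sum_{B\not\supseteq A}R_B+\sum_{B\supseteq A}R_B
\]
the first sum is a function of $V_A$ and the second is independent of
$V_A$. By monotonicity, every term of the second sum lies in $C_{d(A)}$.
Its term $R_A$ is uniform on $C_{d(A)}$ and independent of the others,
so the second sum is itself uniform on $C_{d(A)}$. Lemma \ref{coset.lem}
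and (\ref{rs.eq}) now give $H(S_J\mid V_A)=d(A)$ whenever $|J|\ge d(A)$.
This contains both (\ref{ramp.eq}) and (\ref{strong.eq}). \QED

\begin{ex}
Let $L=q=2$ and $n=3$, so that $C_1=\{(0,0),(1,1)\}$. Writing $12$ for
$\{1,2\}$ and so on, take
\[
\as_0=\{\emptyset,1,2\},\qquad \as_1=\{3,12,13\},\qquad
\as_2=\{23,123\}.
\]
Then $R_\emptyset,R_1,R_2\in\F^2$ and $R_3,R_{12},R_{13}\in C_1$, while
$R_{23}=R_{123}=0$. Omitting zero terms, the shares are
\begin{align*}
V_1&=(R_\emptyset,R_2,R_3),\\
V_2&=(R_\emptyset,R_1,R_3,R_{13}),\\
V_3&=(R_\emptyset,R_1,R_2,R_{12}).
\end{align*}
Participant 1 lacks $R_1$ and learns nothing. Participant 3 lacks only
$R_3$ and $R_{13}$, and hence learns $S_1+S_2$ but nothing about $S_1$
or $S_2$ alone. Participants 2 and 3 together hold every term. \QED
\end{ex}

The $i$-th share in (\ref{scheme.eq}) has coding rate
$\frac1L\sum_{B\not\ni i}d(B)\le 2^{n-1}$. As with the general
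construction of \cite{ISN}, this can be exponential in $n$. If an
efficient PD scheme is available, it is therefore better to convert it
as in \cite{IY}. For an $L\times L$ matrix $M$, let $M_K$ consist of the
rows indexed by $K$, and let $M_{K,J}$ consist of the columns of $M_K$
indexed by $J$.

\begin{thm}\label{convert.thm}
Let $\phi$ be a PD ramp SS scheme for $\Gamma_L$ over any finite field
$\F$. Let $T$ be a non-singular $L\times L$ matrix, put $M=T^{-1}$, and
encode a uniform secret $S'\in\F^L$ as $\phi(S'T,R)$.
\begin{itemize}
\item[(a)] The new encoder is a ramp SS scheme for $\Gamma_L$ with the
same coding rates as $\phi$. It is strong if and only if
\begin{equation}\label{rank.eq}
\rank M_{K(A),J}=d(A)
\end{equation}
for all $A\subseteq[n]$ and all $J\subseteq[L]$ with $|J|=d(A)$.
\item[(b)] Let $q\ge 2L$, and take $2L$ distinct elements
$\alpha_1,\ldots,\alpha_L,\beta_1,\ldots,\beta_L$ of $\F$. The matrix
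$T$ defined by
\begin{equation}\label{T.eq}
(f(\alpha_1),\ldots,f(\alpha_L))\,T=(f(\beta_1),\ldots,f(\beta_L))
\qquad(\deg f<L)
\end{equation}
is non-singular and satisfies (\ref{rank.eq}) for every PD scheme. \QED
\end{itemize}
\end{thm}

\begin{rem}\label{credit.rem}
The splitting used below for (a) is also the first step of the proof in
\cite{IY}. Reading off the entropy as a rank gives both directions at
once; the same count appears for all-or-nothing transforms in
\cite[Lemma 2.1]{DES}. The map (\ref{T.eq}) is systematic Reed--Solomon
encoding, as in \cite{MS}, and its matrix is a Cauchy matrix up to
scaling of rows and columns \cite{RS}. Describing it by polynomials
removes the need for the determinant formula. \QED
\end{rem}

\noindent
\emph{Proof of Theorem \ref{convert.thm}:}
Fix $A$, and write $I=I(A)$ and $K=K(A)$.

(a) The vector $S=S'T$ is uniform, so $S$ and the shares have the same
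joint distribution as in the PD scheme. In particular, the coding rates
are unchanged. By Definition \ref{pd.def}, Lemma \ref{coset.lem} applies
to $S'=S_IM_I+S_KM_K$, with $C$ the row space of $M_K$. Hence
\[
H(S'_J\mid V_A)=\rank M_{K,J}\qquad\text{for every }J\subseteq[L].
\]
For $J=[L]$ this rank is $|K|=d(A)$, which gives (\ref{ramp.eq}). For
$|J|=d(A)$, the identity shows that (\ref{strong.eq}) and
(\ref{rank.eq}) are the same condition.

(b) Evaluation at $L$ distinct points is a linear bijection from the
polynomials of degree less than $L$ onto $\F^L$, so (\ref{T.eq}) defines
a non-singular matrix. Let $|J|=|K|$ and suppose that $uM_{K,J}=0$. Let
$f$ be the polynomial of degree less than $L$ whose values at
$\alpha_1,\ldots,\alpha_L$ form the vector $uM_K$. Then $f(\alpha_j)=0$
for $j\in J$. Its values at $\beta_1,\ldots,\beta_L$ form the vector
$uM_KT$, which equals $u$ on $K$ and $0$ on $I$. Thus $f$ has
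$|J|+|I|=L$ distinct roots, so $f=0$ and $u=0$. This proves
(\ref{rank.eq}). \QED

\medskip
Statements (a)--(c) of the introduction are now proved. It remains to
see that the field size in Theorem \ref{exist.thm} is the best possible.
We use a classical counting argument for orthogonal arrays of strength
two; see \cite{HSS} for background.

\begin{thm}\label{field.thm}
Suppose that $\Gamma_L$ has sets $A\subset B$ with $d(A)=2$ and
$d(B)=1$. If $\Gamma_L$ has a strong ramp SS scheme, linear or not, then
$q\ge L$. \QED
\end{thm}

\noindent
\emph{Proof of Theorem \ref{field.thm}:}
Fix a value of $V_B$ that has positive probability; it also fixes $V_A$.
Let $\mathcal{X}$ and $\mathcal{Y}$ be the sets of secrets that are
possible given these values of $V_A$ and $V_B$, respectively, so that
$\mathcal{Y}\subseteq\mathcal{X}$. For $|J|=2$, (\ref{strong.eq}) shows
that $S_J$ is uniform given $V_A$, and subtracting (\ref{strong.eq})
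from (\ref{ramp.eq}) gives $H(S\mid S_J,V_A)=0$. Hence any two
coordinates map $\mathcal{X}$ bijectively onto $\F^2$. In the same way,
any one coordinate maps $\mathcal{Y}$ bijectively onto $\F$.

Since $q^2>q$, we can pick $s\in\mathcal{X}\setminus\mathcal{Y}$. In
each of the $L$ coordinates, some vector of $\mathcal{Y}$ agrees with
$s$. No vector of $\mathcal{Y}$ does so in two coordinates, since it
would then equal $s$. Therefore $L\le|\mathcal{Y}|=q$. \QED

\begin{rem}
For $L\ge2$, the monotone structure with $n=L$ and $d(A)=L-|A|$
satisfies the hypothesis of Theorem \ref{field.thm}. Consequently, all
monotone access structures $\Gamma_L$, on any number of participants,
have strong schemes over $\F$ if and only if $q\ge L$. This statement
places no limit on the size of the shares. For $L\le q<2L$, we do not
claim that every PD scheme can be made strong at the same coding rates.
\QED
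\end{rem}

\end{document}
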